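\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, fullpage}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf{R}}

\title{A Flatter (than Random) Fourier Basis\\ for Miner Extractable Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier bound on the cost of MEV depends on the coherence, or largest
entry, of an orthonormal eigenbasis of the transposition graph. This graph has
many eigenbases. For $n$ transactions, a random one has coherence of order
$\sqrt{n\log n/n!}$, which is also the best earlier bound we know of. We show
that there is an eigenbasis with coherence
$O(n^{1/3}(\log n)^{2/3}/\sqrt{n!})$, in which all but a vanishing fraction of
the vectors have entries of size $O(\sqrt{\log n/n!})$. Along the way, we show
that any $D$-dimensional subspace of $\reals^M$ whose projector has constant
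diagonal has an orthonormal basis with entries of size
$O(\sqrt{\log(2M/D)/M})$. These are existence results, and we do not prove that
the exponent $1/3$ is optimal.
\end{abstract}

\section*{Introduction}
A validator who chooses the order of the $n$ transactions in a block can profit
from that choice. Angeris, Chitra, Diamandis, and Kulkarni~\cite{ACDK} measure
this \emph{miner extractable value} (MEV) by the gap between the best payoff and
the average payoff over all orderings. To bound the gap, they expand the payoff
in an eigenbasis of the \emph{transposition graph}, which joins two orderings
when they differ by one swap. Their bound scales with the \emph{coherence} of
the basis: the largest absolute entry of any basis vector.

They tabulate the coherence for $n \le 7$ and caution that the numbers depend on
the basis, since the eigenvalues repeat. Indeed, the $n!$ eigenvectors share at
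most $n^2$ eigenvalues, so nearly all of the basis is ours to choose. We ask
what this freedom is worth. Can a carefully chosen basis be substantially less
coherent than a random one?

\paragraph{Spectral bounds on MEV.} The coherence used in~\cite{ACDK} comes from
uncertainty principles for signals on graphs~\cite{PRSV}. Chitra~\cite{Chi}
gives related bounds on MEV using the matrix-valued Fourier transform of the
symmetric group. Neither paper on MEV optimizes over the basis.

\paragraph{Bounded eigenbases.} Sah, Sawhney, and Zhao~\cite{SSZ} show that
every vertex-transitive graph on $N$ vertices has an eigenbasis with coherence
$O(\sqrt{\log N/N})$. They also show that, for some Cayley graphs, this is
optimal up to a factor of order $\log\log N$. Random eigenbases achieve the
bound; see also~\cite{BuL}. The eigenvalues of the transposition graph are well
studied~\cite{DS, KK, KX}, but we know of no better bound for its eigenvectors.

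\paragraph{Flat vectors and flat bases.} The methods of Spencer~\cite{Spe} and
Gluskin~\cite{Glu} find one vector in a large subspace that is flatter than a
random vector. Finding a whole orthonormal basis is harder, because the last
vectors are forced by the earlier ones. Bourgain~\cite{Bou} constructs bounded
bases for homogeneous polynomials in two complex variables. In more variables,
Marzo and Ortega-Cerd\`a~\cite{MO} obtain any fixed fraction, less than one, of
such a basis.

\paragraph{This paper.} We show that the transposition graph has an eigenbasis
that beats a random one by a factor of order $(n/\log n)^{1/6}$. The proof has
three parts. First, every eigenspace of large dimension has a flat basis, by a
general result about subspaces. Second, a representation whose Young diagram has
one long row splits into orthogonal pieces with many symmetries, and the same
result applies to each piece. Third, almost all of every small eigenspace comes
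from diagrams with one long row (or column).

\section{The coherence of the transposition graph}
We begin by fixing notation and seeing how much the choice of basis matters. We
then state the main result. Logarithms are natural, and all constants in
$O(\cdot)$ are absolute.

\paragraph{Set up.} Let $S$ be the symmetric group on $n \ge 2$ letters and let
$N = n!$. For a fixed list of distinct transactions, a payoff is a vector
$f \in \reals^N$ indexed by $S$, and its cost of MEV is
\[
    C(f) = \max_\pi f(\pi) - \E_\pi f(\pi),
\]
where $\pi$ is uniform in the expectation. An \emph{eigenbasis} is a real
orthonormal basis $u_1, \dots, u_N$ of eigenvectors of the Laplacian of the
transposition graph, with $u_1$ constant. Its coherence is
\[
    \mu = \max_i \|u_i\|_\infty \ge 1/\sqrt N.
\]

\paragraph{Eigenspaces.} Each partition $\lambda$ of $n$ labels a real
orthogonal irreducible representation $V_\lambda$ of $S$. Its dimension
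$d_\lambda$ is the number of standard tableaux of shape $\lambda$, and its
matrix coefficients span a subspace $W_\lambda \subseteq \reals^N$ of dimension
$d_\lambda^2$. The box in row $i$ and column $j$ has \emph{content} $j - i$, and
$c(\lambda)$ denotes the total content of $\lambda$. By~\cite{DS}, the
eigenspaces are the orthogonal sums
\[
    E_c = \bigoplus_{c(\lambda) = c} W_\lambda,
\]
with eigenvalues $\binom n2 - c$. There are at most $n^2$ of them. Any subspace
invariant under left translation, such as $E_c$, has an orthogonal projector
with constant diagonal.

\paragraph{Bad and random bases.} Some eigenspace has dimension $D \ge N/n^2$.
For any orthonormal basis of it, the $D$ entries at a fixed vertex form a vector
of length $\sqrt{D/N}$, and changing the basis rotates this vector. Rotating it
onto a coordinate axis gives $\mu \ge 1/n$. A uniformly random rotation gives a
largest coordinate of $(1+o(1))\sqrt{2\log D/N}$, so a random eigenbasis has
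\[
    \mu \ge (1 - o(1))\sqrt{2n\log n/n!}
\]
with probability tending to one.

\paragraph{Main result.} \emph{There is an absolute constant $K$ such that, for
every $n \ge 2$, the transposition graph has an eigenbasis satisfying both}
\begin{equation}\label{eq:main}
    \mu \le K\,\frac{n^{1/3}(\log n)^{2/3}}{\sqrt{n!}}
\end{equation}
\emph{and}
\begin{equation}\label{eq:average}
    \sum_{i=1}^{N} \|u_i\|_\infty^2 \le K\log n.
\end{equation}
\emph{All but a fraction $1/n$ of its vectors have
$\|u_i\|_\infty \le K\sqrt{\log n/n!}$.}

\paragraph{Cost of MEV.} Write $\hat f_i = u_i^Tf$. After subtracting the mean
of $f$, the argument of~\cite[\S3.3]{ACDK} gives
\[
    C(f) \le \sum_{i \ge 2} |\hat f_i|\,\|u_i\|_\infty
    \le \mu \sum_{i \ge 2} |\hat f_i|.
\]
A natural test of these bounds is a \emph{worst-cost function}: the indicator of
a single ordering, which has $C(f) = 1 - 1/N$ and $\|\hat f\|_2 = 1$. In our
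basis, by Cauchy--Schwarz, the first bound is within a factor $O(\sqrt{\log n})$
of the true cost for every worst-cost function. The second is within a factor
$O(n^{1/3}(\log n)^{2/3})$.

\section{Flat bases for subspaces}
This section is about general subspaces of $\reals^M$ and does not use the
symmetric group. We first show that a basis only needs to be flat on average,
and then build such a basis one vector at a time.

\subsection{Heights}
The \emph{height} of a nonzero vector $u \in \reals^M$ is
\[
    h(u) = M\|u\|_\infty^2/\|u\|_2^2.
\]
For a nonzero subspace $F$, let $H(F)$ be the least possible average height of
an orthonormal basis of $F$. If $F$ is the orthogonal sum of nonzero subspaces
$F_j$, then joining their bases gives
\begin{equation}\label{eq:sum}
    H(F) \le \sum_j \frac{\dim F_j}{\dim F}\,H(F_j).
\end{equation}

\paragraph{From average to maximum.} \emph{Every nonzero subspace $F$ has an
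orthonormal basis in which each vector satisfies}
\begin{equation}\label{eq:mix}
    h(u) \le 49\,H(F).
\end{equation}

\paragraph{Proof.} We spread each tall vector over many short ones with a Haar
matrix, a device of Olevskii~\cite{Ole}. Take a basis attaining $H(F)$, let
$D = \dim F$, and set $a(u) = \|u\|_\infty\sqrt{M/H(F)}$. The values $a(u)^2$
sum to $D$ over the basis. Call $u$ \emph{tall} if $a(u) > 2$, and \emph{short}
otherwise. At least $3D/4$ of the vectors are short.

For each tall $u$, choose a power of two $m$ with $a(u)^2/4 < m \le a(u)^2/2$,
and group $u$ with $m-1$ short vectors. This needs at most $D/2$ short vectors
in all, so the groups can be disjoint. The orthogonal $m \times m$ Haar matrix
has a constant first column $m^{-1/2}$. In each row, its other nonzero entries
have absolute values $2^{-1/2}, 4^{-1/2}, \dots, m^{-1/2}$, which sum to less
than $1 + \sqrt2$. Apply this matrix to the group, with $u$ in the first
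position. The new vectors $v$ are orthonormal, have the same span, and satisfy
\[
    a(v) \le a(u)/\sqrt m + 2(1 + \sqrt 2) < 7.
\]

\subsection{Sampling one flat vector}
Let $F \subseteq \reals^M$ have dimension $m$ and orthogonal projector $P$, with
arbitrary diagonal. Define
\[
    p(x) = P_{xx}, \qquad w(x) = p(x) + m/M.
\]
We need a random vector that is always flat, yet has its fair share of mass at
every coordinate on average.

\paragraph{Sampling bound.} \emph{If $m \ge 4000$, there is a random unit vector
$u \in F$ such that, for every $x$,}
\begin{equation}\label{eq:sample}
    u(x)^2 \le 20\log(5M/m)\,\frac{w(x)}{m} \quad \text{always}, \qquad
    \E\, u(x)^2 \ge \frac{p(x)}{8m}.
\end{equation}

\paragraph{Proof.} We confine a Gaussian with soft walls and bound its
covariance from below by the Cram\'er--Rao inequality. (See~\cite{CP} for this
use of the inequality with log-concave measures.) Let
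$b = \sqrt{2\log(5M/m)}$, and let $\psi$ be the even, log-concave function
\[
    \psi(t) = \begin{cases}
        1 & |t| \le b\\
        \cos^2(\pi(|t| - b)/2) & b < |t| < b+1\\
        0 & |t| \ge b+1.
    \end{cases}
\]
With $\varphi = -\log\psi$, we have $\varphi''\psi = \pi^2/2$ for
$b < |t| < b+1$. Let $g \in F$ have probability density $e^{-Q}$, where
\[
    Q(g) = \frac12\|g\|_2^2
    + \sum_x \varphi\big(g(x)/\sqrt{w(x)}\big) + \text{const}.
\]

Fix a unit vector $z \in F$. Marginals of log-concave functions are
log-concave~\cite{Pre}, so the density of $z^Tg$ is the standard Gaussian
density times an even function that is nonincreasing on $[0, \infty)$. Hence
\begin{equation}\label{eq:moments}
    \E (z^Tg)^2 \le 1, \qquad \E (z^Tg)^4 \le 3.
\end{equation}
In the same way, if $p(x) > 0$, then $t_x = g(x)/\sqrt{w(x)}$ has density
proportional to $e^{-t^2/(2\sigma^2)}\psi(t)\omega(t)$. Here
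$\sigma^2 = p(x)/w(x) \le 1$, and $\omega$ is even and nonincreasing on
$[0,\infty)$. Since $b \ge 1$, comparing $t + b$ with $t \in [0,1]$ gives
\[
    \E\,\varphi''(t_x) \le \frac{\pi^2}{2}\cdot
    \frac{\int_b^{b+1} e^{-t^2/(2\sigma^2)}\omega(t)\,dt}
         {\int_0^{1} e^{-t^2/(2\sigma^2)}\omega(t)\,dt}
    \le \frac{\pi^2}{2}e^{-b^2/2} \le \frac mM.
\]
(If $p(x) = 0$, the left side is zero.) Using $w(x) \ge m/M$, we get
\[
    \E\,\partial_z^2 Q = 1 + \sum_x \frac{z(x)^2}{w(x)}\,\E\,\varphi''(t_x) \le 2.
\]
The density $e^{-Q}$ has compact support and a Lipschitz gradient. Integration
by parts therefore gives $\E(\partial_z Q)^2 = \E\,\partial_z^2 Q$ and
$\E[(z^Tg)\,\partial_z Q] = 1$. By Cauchy--Schwarz,
\[
    \E(z^Tg)^2 \ge 1/2.
\]

It remains to normalize. We now know that $m/2 \le \E\|g\|_2^2 \le m$. Since
$Q - \|g\|_2^2/2$ is convex, the Brascamp--Lieb inequality~\cite{BrL} bounds the
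variance of a function of $g$ by its mean squared gradient. In particular,
$\|g\|_2^2$ has variance at most $4m$. The event
$A = \{m/4 \le \|g\|_2^2 \le 2m\}$ then fails with probability at most
$64/m \le 1/48$, and~\eqref{eq:moments} gives
\[
    \E[(z^Tg)^2\ones_A] \ge 1/2 - \sqrt{3/48} = 1/4.
\]
Let $u = g/\|g\|_2$, conditioned on $A$. Then $\E(z^Tu)^2 \ge 1/(8m)$, and
taking $z = Pe_x/\sqrt{p(x)}$ proves the second claim. The first follows from
$u(x)^2 \le 4(b+1)^2w(x)/m$ and $(b+1)^2 \le 5b^2/2$.

\subsection{Completing the basis}
\paragraph{Flat basis bound.} \emph{If $F \subseteq \reals^M$ has dimension
$D \ge 1$ and its orthogonal projector has constant diagonal, then}
\begin{equation}\label{eq:flat}
    H(F) = O(\log(2M/D)).
\end{equation}
By~\eqref{eq:mix}, $F$ then has an orthonormal basis whose entries are all
$O(\sqrt{\log(2M/D)/M})$.

\paragraph{Proof.} A uniformly random unit vector of $F$ has $Mu(x)^2 > t$ with
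probability at most $2e^{-t/2}$. A random basis therefore gives
$H(F) = O(\log 2M)$, which is enough when $D < \sqrt M$. Assume from now on that
$D \ge \sqrt M$.

We repeatedly choose a unit vector and pass to its orthogonal complement in the
current subspace. The aim is to make the diagonal of the projector shrink at
every coordinate. Set $q = \lceil\log 2M\rceil$ and
$m_0 = \max\{4000, \lceil 21q\log 5M\rceil\}$. Suppose the current subspace has
dimension $m > m_0$, with $p$ and $w$ as above, and draw $u$
from~\eqref{eq:sample}. Removing $u$ replaces $w$ by $w' = w - \Delta \ge 0$,
where $\Delta(x) = u(x)^2 + 1/M$. By~\eqref{eq:sample},
\[
    \frac{\Delta(x)}{w(x)} \le \frac{21\log 5M}{m} \le \frac1q, \qquad
    \E\,\frac{\Delta(x)}{w(x)} \ge \frac{1}{8m}.
\]
Since $(1-y)^q \le 1 - qy/2$ for $0 \le y \le 1/q$, we have
\[
    \E\|w'\|_q^q \le \Big(1 - \frac{q}{16m}\Big)\|w\|_q^q.
\]
Choose an outcome $u$ for which $\|w'\|_q \le e^{-1/(16m)}\|w\|_q$.

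At the start, $w(x) = 2D/M$ for all $x$, so $\|w\|_q \le 2eD/M$. When the
dimension has fallen to $m$, we therefore have
\begin{equation}\label{eq:drain}
    \|w\|_\infty \le \frac{2eD}{M}\Big(\frac{m+1}{D+1}\Big)^{1/16}.
\end{equation}
The vector chosen at that step has height $O((D/m)^{15/16}\log(5M/m))$. These
heights sum, over $m \le D$, to $O(D\log(2M/D))$.

We finish with any orthonormal basis of the last subspace, which has dimension
at most $m_0$. Its vectors satisfy $u(x)^2 \le p(x) \le w(x)$, so
by~\eqref{eq:drain} their heights sum to $O(m_0^{17/16}D^{15/16})$. This is
$O(D)$, because $m_0 = O(\log^2 2M)$ and $D \ge \sqrt M$.

\paragraph{Tightness.} The logarithm in~\eqref{eq:flat} is needed. Take a
$1/2$-net of the unit sphere in $\reals^D$ with at most $5^D$ points, and close
it under sign changes and cyclic shifts of the coordinates. The result has
$M = e^{O(D)}$ points and second moment matrix $I/D$. The linear functions on
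this set form a subspace whose projector has constant diagonal, and each nonzero
one has height at least $D/4$.

\section{Long rows and symmetry}
For the smallest eigenspaces, bound~\eqref{eq:flat} is no better than a random
basis. Here we improve it for partitions with a long first row, by reducing the
number of distinct entries that each basis vector has.

\paragraph{Deficiency.} For a partition $\kappa$ of $k$, define its
\emph{deficiency} as
\[
    \delta(\kappa) = \log(k!/d_\kappa^2) \ge 0.
\]
The numbers $e^{-\delta(\kappa)}$ sum to one over the partitions of $k$ and form
the \emph{Plancherel measure}. For integers $0 \le a \le n$, define also
\[
    \Phi(a) = \log\Big(a!\Big/\binom na\Big) = 2\log a! + \log(n-a)! - \log n!.
\]
The increments of $\Phi$ are $\log((a+1)^2/(n-a))$, so $\Phi$ is
$(2\log n)$-Lipschitz and is increasing for $a \ge \sqrt n$. Also, $\Phi(0) = 0$
and $\Phi(n) = \log n!$.

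\paragraph{An orthogonal splitting.} \emph{If $0 \le a \le \lambda_1 - \lambda_2$
is an integer, then there is an orthogonal decomposition}
\begin{equation}\label{eq:split}
    V_\lambda = \bigoplus_{A \subseteq \{1, \dots, n\},\ |A| = a} U_A
\end{equation}
\emph{in which every vector of $U_A$ is fixed by all permutations of $A$.} Some
of the $U_A$ may be zero. This is similar in spirit to Nagpal's shift theorem
for FI-modules~\cite{Nag}, though we do not use that result.

\paragraph{Proof.} The claim is clear for $\lambda = (n)$, so assume
$\lambda_2 \ge 1$ and let $j = \lambda_1 - a \ge \lambda_2$. Young's orthonormal
basis of $V_\lambda$ is indexed by standard tableaux. Group the tableaux by the
entry $t$ in box $(1, j)$ and by the positions of $1, \dots, t$. These positions
form a shape $\nu$ with $\nu_1 = j$, and the group consists of all standard ways
of filling $\lambda/\nu$. Its span is invariant under the permutations of
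$t+1, \dots, n$, which act on it by the skew representation of shape
$\lambda/\nu$; see~\cite[Ch.~3]{CST}.

The first row of $\lambda/\nu$ has $a$ boxes, and they share no column with any
other box. The skew Schur function therefore factors~\cite[\S I.5]{Mac}. This
means that the representation is induced from $S_a \times S_{n-t-a}$, with the
first factor acting trivially. Such an induced representation is an orthogonal
sum of subspaces, one for each $a$-subset $A$ of $\{t+1, \dots, n\}$, and the
permutations of $A$ fix the corresponding subspace pointwise. Equivalent
orthogonal representations are isometrically equivalent, so this splitting
carries over to the span of the group. Collecting the subspaces with the same
$A$, over all groups, gives~\eqref{eq:split}.

\paragraph{Height bound.} \emph{For every partition $\lambda$ of $n$ and every
integer $0 \le a \le \lambda_1 - \lambda_2$,}
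\begin{equation}\label{eq:row}
    H(W_\lambda) = O\big(\log 2 + \delta(\lambda) - \Phi(a)\big).
\end{equation}

\paragraph{Proof.} Let $m_A = \dim U_A$. Let $F_A$ be the span of the functions
$\pi \mapsto \langle v, \pi u\rangle$ with $v \in V_\lambda$ and $u \in U_A$. By
Schur orthogonality, $W_\lambda$ is the orthogonal sum of the $F_A$, and
$\dim F_A = d_\lambda m_A$.

The functions in $F_A$ are constant on the left cosets of the group of
permutations of $A$. We may view them as vectors indexed by these $N/a!$ cosets,
which changes neither heights nor orthogonality. Left translation preserves
$F_A$ and is transitive on the cosets, so~\eqref{eq:flat} applies with
$M = N/a!$. By~\eqref{eq:sum}, $H(W_\lambda)$ is at most a constant times
\[
    \sum_{m_A > 0} \frac{m_A}{d_\lambda}\log\frac{2N}{a!\,d_\lambda m_A}
    \le \log\frac{2N\binom na}{a!\,d_\lambda^2}
    = \log 2 + \delta(\lambda) - \Phi(a),
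\]
where we used the concavity of the logarithm.

\section{The partitions in an eigenspace}
To use~\eqref{eq:row}, we must show that, for most of an eigenspace, the first
row accounts for nearly all of the deficiency. Throughout this section, $n$ is
larger than a suitable absolute constant, and
\[
    \ell = \log n, \qquad r = \lceil n^{3/5}\rceil, \qquad R = n^{2/3}\ell^{1/3}.
\]
We will use that $r\ell = o(R)$, that $n\sqrt\ell = R^{3/2}$, and that each
$k \le n$ has at most $e^{3\sqrt n}$ partitions.

\subsection{Basic bounds}
\paragraph{Long rows.} Let $\kappa$ be a partition of $k \le n$. If deleting its
first row, of length $x$, leaves $\nu$, then $d_\kappa \le \binom kx d_\nu$.
Hence
\begin{equation}\label{eq:peel}
    \delta(\kappa) - \delta(\nu) \ge \log\Big(x!\Big/\binom kx\Big)
    \ge x\log\frac{x^2}{e^2n}.
\end{equation}
Call a row \emph{long} if it has more than $r$ boxes. If the long rows of
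$\kappa$ have lengths $x_i$, and deleting them all leaves $\nu$, then
\begin{equation}\label{eq:long}
    \delta(\kappa) \ge \delta(\nu) + \sum_i x_i\log\frac{x_i^2}{e^2n}, \qquad
    c(\kappa) \le c(\nu) + \frac12\sum_i x_i^2.
\end{equation}
Each logarithm here is at least $\ell/6$, so
$\sum_i x_i \le 6\delta(\kappa)/\ell$.

\paragraph{Short rows.} \emph{If $\nu$ is a partition of $k \le n$ with no long
row, then}
\begin{equation}\label{eq:short}
    c(\nu) \le r\delta(\nu) + 2n\sqrt{\delta(\nu)}.
\end{equation}

\paragraph{Proof.} A Plancherel random partition can be grown one box at a time
so that, given the past, the content $X_i$ of the $i$th box has mean $0$ and
variance $i-1$~\cite{Ker, Ful}. Let $0 < \theta \le 1/r$. The inequality
$e^y\ones[y \le 1] \le 1 + y + y^2$ shows that $e^{\theta X_i}\ones[X_i \le r]$
has conditional mean at most $e^{\theta^2(i-1)}$. The product of these variables
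thus has mean at most $e^{\theta^2n^2/2}$. Keeping only the outcomes that end at
$\nu$, we get
\[
    \theta c(\nu) - \delta(\nu) \le \theta^2n^2/2.
\]
Take $\theta = \min\{1/r, \sqrt{\delta(\nu)}/n\}$, or let $\theta \to 0$ if
$\delta(\nu) = 0$.

\paragraph{General partitions.} Combining~\eqref{eq:long} and~\eqref{eq:short},
any partition $\kappa$ with at most $n$ boxes and deficiency at most $\delta$
satisfies
\begin{equation}\label{eq:general}
    \kappa_1 \le r + 6\delta/\ell, \qquad
    c(\kappa) \le 18\delta^2/\ell^2 + r\delta + 2n\sqrt\delta.
\end{equation}

\subsection{A large partition in every eigenspace}
From here on, fix $c \ge 0$ with $E_c \ne 0$, and let
$s = \lfloor\sqrt{2c}\rfloor < n$. This is roughly the length of a single row
with total content $c$. Earlier work shows that many integers occur as total
contents~\cite{KK, KX}. We need to hit $c$ exactly while also keeping the
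dimension large.

\paragraph{Existence.} \emph{Some partition $\lambda$ of $n$ has
$c(\lambda) = c$ and}
\begin{equation}\label{eq:exist}
    \delta(\lambda) \le \Phi(s) + O(r\ell).
\end{equation}

\paragraph{Proof.} If $s > n - 40r$, any partition with content $c$ will do,
since $\delta(\lambda) \le \Phi(n)$. Assume $s \le n - 40r$.

We wrap four nested hooks around a core partition $\nu$. Wrapping a hook with
arm $\alpha$ and leg $\beta$ moves the old diagram one step down the diagonal
and adds a new first row and column. This is allowed when $\alpha$ and $\beta$
are at least the old width and height. It adds $\alpha + \beta + 1$ boxes, and
adds $\binom{\alpha+1}2 - \binom{\beta+1}2$ to the total content. Moving one box
from the leg to the arm raises the total content by the number of boxes in the
hook.

Let $b = \lceil 2\sqrt r\rceil$. The three inner hooks have sizes
\[
    h_1 = 4r, \qquad h_2 = 8r+1, \qquad h_3 = 12r + b,
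\]
and each starts with its arm and leg as equal as possible. Their total content
is $O(r)$. The outer hook has leg $7r$, and its arm $\alpha \ge 7r$ is the
largest for which its content is at most $c$. Then
$s - 2 \le \alpha \le s + 7r + 2$, and this content is within $n$ of $c$. The
four hooks use at most $s + 40r$ boxes, leaving $k = n - s + O(r)$ boxes for the
core, with $k \ge 0$.

Under the Plancherel measure on partitions of $k$, the total content has mean
zero and variance $\binom k2$. It lies in $[-n, n]$ with probability at least
$1/2$, so there is a core $\nu$ with $|c(\nu)| \le n$ and
$\delta(\nu) \le 4\sqrt n$. By~\eqref{eq:long}, applied to $\nu$ and its
transpose, $\nu$ has width and height at most $r$. The hooks therefore fit, and
the resulting partition has total content $c - y$ with $|y| \le 3n$.

Since $b^2 \ge 4r$, there are integers $0 \le j_2, j_3 < b$ with
$j_2 + bj_3 \equiv y \pmod{4r}$. Then $y = j_1h_1 + j_2h_2 + j_3h_3$ for an
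integer $j_1$ with $|j_1| = O(n/r + b)$. Move $j_i$ boxes from leg to arm in the
$i$th hook (or the other way, if $j_i < 0$). All three moves have size $o(r)$,
so the hooks remain nested. The new partition $\lambda$ has total content
exactly $c$.

The diagram of $\lambda$ contains that of $(\alpha+1, \nu_1, \nu_2, \dots)$. In
this smaller shape, once the first $r$ boxes of the top row are filled, its
other $a = \alpha + 1 - r$ boxes can be interleaved freely with those of $\nu$.
Thus $d_\lambda \ge \binom{a+k}{k}d_\nu$, or
\[
    \delta(\lambda) \le 2\log a! + \log k! + \log n! - 2\log(a+k)! + \delta(\nu).
\]
Now $a = s + O(r)$ and $k = n - s + O(r)$, and $\log x!$ is $\ell$-Lipschitz on
$\{0, \dots, n\}$. This gives~\eqref{eq:exist}.

\subsection{Typical partitions}
Call a partition $\lambda$ of $n$ with $c(\lambda) = c$ \emph{typical} if
\[
    \delta(\lambda) \le \Phi(s) + R\ell.
\]
By~\eqref{eq:exist}, the fraction of $\dim E_c$ that comes from the other
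partitions is at most
\begin{equation}\label{eq:rare}
    e^{3\sqrt n - R\ell + O(r\ell)} \le e^{-R}.
\end{equation}

\paragraph{One long row.} \emph{There is an absolute constant $K_0 \ge 20$ such
that, if $s \ge K_0R$, every typical partition satisfies}
\begin{equation}\label{eq:gap}
    \lambda_1 - \lambda_2 \ge s - 20R.
\end{equation}

\paragraph{Proof.} Let $\epsilon = 10^{-5}$, and take $K_0$ and then $n$ large
enough. We first show that $\lambda_1 \ge (1 - 16\epsilon)s$.

Put $\Lambda = \log(s^2/n)$, which lies in $[\ell/3, \ell]$. From $s! \le s^s$
and $n!/(n-s)! \ge (n/e)^s$, we get $\Phi(s) \le s(\Lambda + 1)$. Hence
\[
    \delta(\lambda) \le (1+\epsilon)s\Lambda \le 2s\ell.
\]
Apply~\eqref{eq:long} to $\lambda$. Rows longer than $\epsilon s$ contribute at
least $\Lambda - O(1)$ per box to the deficiency, so their total length is at
most $(1 + 2\epsilon)s$. The other long rows have total length at most $12s$, so
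they contribute at most $6\epsilon s^2$ to the content. By~\eqref{eq:short}, the
remaining partition $\nu$ has
\[
    c(\nu) \le 2rs\ell + 2\sqrt2\,R^{3/2}s^{1/2} \le \epsilon s^2.
\]
Together these give
\[
    s^2/2 \le c \le (1+2\epsilon)s\lambda_1/2 + 7\epsilon s^2,
\]
and so $\lambda_1 \ge (1 - 16\epsilon)s$.

Next, let $\kappa$ be $\lambda$ without its first row, and let
$z = \max\{s - \lambda_1, R\}$. By~\eqref{eq:peel} and the properties of $\Phi$,
\[
    \delta(\kappa) \le \Phi(s) - \Phi(\lambda_1) + R\ell \le 3z\ell.
\]
Suppose that $z > R$. Then $z = s - \lambda_1 \le 16\epsilon s$, and
$c(\kappa) \ge (s^2 - \lambda_1^2)/2 \ge sz/2$. But~\eqref{eq:general} gives
\[
    c(\kappa) \le 162z^2 + 3r\ell z + 2\sqrt3\,R^{3/2}z^{1/2}
    \le \big(2592\epsilon + o(1) + 4/K_0\big)sz < sz/2,
\]
a contradiction. So $z = R$, which means that $\lambda_1 \ge s - R$.
Finally,~\eqref{eq:general} gives $\lambda_2 = \kappa_1 \le r + 18R \le 19R$.

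\subsection{Proof of the main result}
In each eigenspace $E_c$, take the basis given by~\eqref{eq:mix}. Its vectors
satisfy
\[
    \|u\|_\infty^2 \le 49H(E_c)/N,
\]
so it remains to bound $H(E_c)$. The finitely many small values of $n$ are
covered by enlarging $K$.

\paragraph{Coherence.} Multiplying by the sign of the permutation maps $E_c$
isometrically onto $E_{-c}$ and preserves heights, so we may assume $c \ge 0$.
Let $\lambda$ be typical. Set $a = 0$ if $s < K_0R$, and
$a = \lceil s - 20R\rceil$ otherwise. By~\eqref{eq:gap}, we have
$a \le \lambda_1 - \lambda_2$. In both cases $|s - a| = O(R)$, so
\[
    \delta(\lambda) - \Phi(a) \le \Phi(s) - \Phi(a) + R\ell = O(R\ell).
\]
Bound~\eqref{eq:row} then gives $H(W_\lambda) = O(R\ell)$. For any other
$\lambda$, the same bound with $a = 0$ gives $H(W_\lambda) = O(n\ell)$.
By~\eqref{eq:sum} and~\eqref{eq:rare},
\[
    H(E_c) = O(R\ell + e^{-R}n\ell) = O(n^{2/3}(\log n)^{4/3}),
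\]
which proves~\eqref{eq:main}.

\paragraph{Most vectors.} Let $D_c = \dim E_c$. Applying~\eqref{eq:flat} directly
gives $H(E_c) = O(\log(2N/D_c))$. There are at most $n^2$ eigenspaces, so
\[
    \sum_c \frac{D_c}{N}\log\frac{2N}{D_c} \le \log(2n^2),
\]
which proves~\eqref{eq:average}. The eigenspaces with $D_c < N/n^3$ contain at
most $N/n$ basis vectors. Every other eigenspace has $H(E_c) = O(\log n)$, which
proves the last claim.

\paragraph{Other permutation graphs.} The proof of~\eqref{eq:average} uses only
transitivity and the number of eigenvalues. It shows that any vertex-transitive
graph with $k$ distinct eigenvalues has an orthonormal eigenbasis with
$\sum_i \|u_i\|_\infty^2 = O(\log 2k)$.

\section{Conclusion}
The choice of eigenbasis has a large effect on the Fourier bound for the cost of
MEV. On the transposition graph, a bad basis has coherence at least $1/n$, and a
random one has coherence of order $\sqrt{n\log n/n!}$. We showed that a well
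chosen basis improves on the random one by a power of $n$. In that basis, the
term-by-term Fourier bound is accurate to a factor $O(\sqrt{\log n})$ on every
worst-cost function.

\paragraph{Future work.} We have not determined the least possible coherence. We
prove no lower bound beyond the trivial $1/\sqrt{n!}$, and a basis with
coherence $O(1/\sqrt{n!})$ may exist. Heuristically, our exponent marks the
point $c \approx R^2$ at which the deficiency of a Gaussian fluctuation, about
$c^2/n^2$, matches that of one long row, about $\sqrt c\log n$. Below this point
we expect no long row, so a better exponent would need another source of
symmetry. It would also be useful to find a comparably flat basis whose entries
can be computed in time polynomial in $n$.

\end{document}
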